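\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A Pr\'ekopa Theorem for DRO]{A Pr\'ekopa Theorem for Distributional Robustness with Moment and Unimodality Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a large class of distributionally robust optimization (DRO) constraints with non-concave integrands is convex. The main result is a Pr\'ekopa--Leindler inequality for worst-case expectations under mean and covariance information. It implies that if the integrand is jointly log-concave in the decision and the uncertainty, then its worst-case expectation is log-concave in the decision. This holds in every dimension, although the distributions in the ambiguity set need not be log-concave.
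If the distributions are in addition $\alpha$-unimodal, we prove a Brunn--Minkowski inequality, with the optimal exponent $1/\alpha$, for the worst-case probability of convex sets that contain the mode. The corresponding joint chance constraints are therefore convex at every risk level. Safe and nearly optimal solutions can be computed in polynomial time, without grids or integer variables.
Examples show that log-concavity cannot be relaxed to $s$-concavity for any $s<0$, and that the theorem fails once a density envelope or a fourth-moment bound is added. We give applications to fractionation and to multistage safety problems.
\end{abstract}

\keywords{Distributionally Robust Optimization, Log-Concavity, Joint Chance Constraints, Unimodality, Brunn--Minkowski Inequality}

\maketitle

\section{Introduction}

Many decisions under uncertainty select a region into which a random quantity is meant to fall, such as a collection window or a vector of capacities. The resulting models contain indicator functions or smoothed versions of them. These functions are not concave, and the models are usually treated by discretization or by conservative approximation. We show that under the most common kind of distributional information, many of these models are nevertheless convex.

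Let $x$ be a decision, let $t\in\R^n$ be a random vector, and let $\Pc$ be a set of candidate distributions for $t$. We study the DRO constraint
\begin{equation}\label{eq:dro}
 b\le \Phi(x):=\inf_{\P\in\Pc}\E_\P\bigl(v(x,t)\bigr).
\end{equation}
There are two classical reasons for \eqref{eq:dro} to be convex. The first is that $v$ is concave in $x$. It underlies the reformulations in \cite{DY,WKS} and excludes indicator functions. The second is Pr\'ekopa's theorem \cite{Pre}, see also \cite{Lei,Bor,BL}: if $v$ is jointly log-concave and $\P$ has a log-concave density, then $\E_\P(v(x,t))$ is log-concave in $x$. This theorem is the main source of convexity for chance constraints. It does not apply when $\Pc$ is described by moments. Such a set contains discrete distributions, for which already $\P([x^-,x^+])$ is not log-concave in the end points. Our main result is that log-concavity reappears after taking the infimum.

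\medskip

Our starting point is the work of Dienstbier, Liers, R\"osel and Rolfes \cite{DLRR}. They treat $v=\one_{[x^-,x^+]}(t)$ under moment and envelope constraints by a mixed-integer safe approximation on a grid. They propose more general nonlinear interactions $v(x,t)$ as a topic for further research. They also observe that the semidefinite program of Van Parys, Goulart and Kuhn \cite{VGK} for unimodal distributions does not address the dependence on the decision. The multivariate sequel \cite{DLR} leaves out unimodality because this dependence produces bilinear terms. We address both questions.

The closest convexity results concern indicator functions of polyhedra. Under mean and covariance information, one linear inequality \cite{EOO} and one two-sided inequality \cite{XA2} lead to conic constraints. The worst-case probability of a fixed polyhedron is the value of a semidefinite program \cite{VBC}. When the polyhedron depends on the decision, the reformulations in \cite{ZKR,XA} are bilinear, and \cite{XA} identifies convex special cases. Hanasusanto, Roitch, Kuhn and Wiesemann \cite{HRKW2} prove convexity for conic supports and positively homogeneous dispersion measures, which do not include the covariance. Shen and Jiang \cite{SJ} prove convexity for Wasserstein balls, assuming that the center of the ball is log-concave or has a similar concavity property. Under moment and unimodality information, fixed polyhedra are treated in \cite{VGK} and single decision-dependent inequalities in \cite{HRKW1,LJM}. We are not aware of an earlier convexity theorem for general log-concave integrands under moment information, or for general systems of inequalities under moment and unimodality information.

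The proof has three steps. By duality, a lower bound on $\Phi(x)$ is certified by a concave quadratic polynomial below $v(x,\cdot)$. Given certificates for two decisions, we look for a certificate for an intermediate decision among their positive linear combinations. On a line, we find one by following a path adapted to the discriminant. Helly's theorem then gives one combination that works on all lines at once. The reduction to lines is in the spirit of localization \cite{LS} and of Yuan's lemma on two quadratic forms \cite{Yuan}. The second-order computation along the path resembles the approach to Pr\'ekopa's theorem in \cite{BL}.

Section~\ref{sec:setting} introduces the model. Section~\ref{sec:main} proves the inequalities and shows that their assumptions are needed. Section~\ref{sec:alg} contains the algorithm and Section~\ref{sec:app} the applications.

\medskip
\noindent\textbf{Contributions.}
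\begin{itemize}
\item We prove a Pr\'ekopa--Leindler inequality for worst-case expectations under mean and covariance information (Theorem~\ref{thm:PL}). Thus \eqref{eq:dro} is convex for every log-concave $v$ and every $b$.
\item We prove a family of power-concave versions (Theorem~\ref{thm:power}). It yields a sharp Brunn--Minkowski inequality for unimodal ambiguity sets (Theorem~\ref{thm:BM}).
\item We give a polynomial-time algorithm for joint chance constraints with right-hand side uncertainty under moment and unimodality information (Theorem~\ref{thm:alg}).
\item We show that log-concavity is the best possible power concavity, both in the hypothesis and in the conclusion (Example~\ref{ex:sharp}).
\end{itemize}

\section{Problem Setting and Notation}\label{sec:setting}

Let $C\subseteq\R^k$ be convex, let $c\in\R^k$, and let $v\colon C\times\R^n\to[0,\infty)$ be Borel measurable in $t$. The \emph{outer problem} is
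\begin{equation}\label{eq:outer}
 \opt(b):=\sup\{c^\top x : x\in C,\ \Phi(x)\ge b\},
\end{equation}
with value $-\infty$ if it is infeasible. For a Borel function $f\colon\R^n\to[0,\infty)$, the value of the \emph{adversarial problem} is
\[
 \val(f):=\inf_{\P\in\Pc}\E_\P(f),
\]
so that $\Phi(x)=\val(v(x,\cdot))$. A \emph{quadratic} is a polynomial of degree at most two, and $y_+:=\max\{y,0\}$. For $\lambda\in(0,1)$ and $y_0,y_1\ge0$ we use the means
\[
 M_0(y_0,y_1):=y_0^{1-\lambda}y_1^\lambda,\qquad
 M_\beta(y_0,y_1):=\bigl((1-\lambda)y_0^\beta+\lambda y_1^\beta\bigr)^{1/\beta}\quad(0<\beta<1).
\]

\subsection{Log-concave integrands}
A function $f\ge0$ on a convex set is \emph{log-concave} if $f((1-\lambda)z_0+\lambda z_1)\ge M_0(f(z_0),f(z_1))$ for all $z_0,z_1$ and $\lambda$. The value zero is allowed.

\begin{example}\label{ex:basic}
The indicator function of a convex subset of $C\times\R^n$ is log-concave. This covers intervals and boxes with variable end points. It also covers every joint chance constraint $\P(G_i(x,t)\le0\text{ for all }i)\ge b$ with jointly convex functions $G_i$. Further examples are $e^{-G}$ and $(-G)_+$ for jointly convex $G$, and all finite products of such functions. A typical product is a nonnegative concave revenue that is earned only if a system of convex inequalities holds.
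\end{example}

\subsection{Ambiguity sets with moment control and unimodality}

\subsubsection{Moment constraints}
For $\mu\in\R^n$ and $\Sigma\succeq0$, let $\Pc(\mu,\Sigma)$ be the set of probability measures on $\R^n$ with mean $\mu$ and covariance matrix $\preceq\Sigma$. A \emph{moment ambiguity set} is any nonempty union of sets of this form. Examples are the set of \cite{DY} with unrestricted support and the set defined by the moment constraints of \cite{DLRR}. Unless stated otherwise, $\Pc$ is a moment ambiguity set.

We use the following form of moment duality \cite{Isii} and include its short proof.

\begin{lemma}\label{lem:dual}
Let $f\colon\R^n\to[0,\infty)$ be Borel, and let $\P$ have mean $\mu$ and covariance matrix $\Sigma\succ0$. Then there is a concave quadratic $q\le f$ with
\[
 \E_\P(q)=\inf_{\mathbb{Q}\in\Pc(\mu,\Sigma)}\E_{\mathbb{Q}}(f).
\]
\end{lemma}

\begin{proof}
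Let $V(m,S):=\inf\{\E_{\mathbb Q}(f):\E_{\mathbb Q}(t)=m,\ \E_{\mathbb Q}(tt^\top)\preceq S\}$. This function is nonnegative, convex and nonincreasing in $S$. Dirac measures show that $V(m,S)\le f(m)$ if $S\succeq mm^\top$. Hence $V$ is finite near $(\mu,S_0)$, where $S_0:=\Sigma+\mu\mu^\top$, and it has a subgradient $(y,Y)$ at this point. Monotonicity gives $Y\preceq0$. The concave quadratic
\[
 q(t):=V(\mu,S_0)+y^\top(t-\mu)+\langle Y,tt^\top-S_0\rangle
\]
satisfies $q(t)\le V(t,tt^\top)\le f(t)$ and $\E_\P(q)=V(\mu,S_0)$.
\end{proof}

\begin{remark}\label{rem:equality}
If $f$ is quasi-concave, requiring the covariance matrix to equal $\Sigma$ does not change the infimum. To see this, pass to the affine space $\mu+\operatorname{range}\Sigma$ and repeat the proof with equality constraints, using finitely supported measures for the finiteness of $V$. The resulting quadratic $q\le f$ is concave. Otherwise $f$ would tend to $+\infty$ in both directions along some line, contradicting quasi-concavity. Hence $q$ certifies the same bound on all of $\Pc(\mu,\Sigma)$. Our concavity results for $\Phi$ therefore hold for ambiguity sets defined by arbitrary conditions on the mean and the covariance matrix.
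\end{remark}

\subsubsection{Unimodality constraints}
Let $\alpha\ge1$. A distribution is \emph{$\alpha$-unimodal} with mode $0$ if it is the law of $U^{1/\alpha}\zeta$, where $U$ is uniform on $(0,1)$ and independent of the random vector $\zeta$, see \cite{OS}. For $\alpha=n$, this includes every density that is nonincreasing along rays from the origin. Other modes are handled by a translation.

Let $\Pc_\alpha$ be the set of $\alpha$-unimodal members of $\Pc$, which we assume to be nonempty. As in \cite{VGK,LJM}, we pass to the set $\Pc'$ of all laws of $\zeta$ for which the law of $t=U^{1/\alpha}\zeta$ lies in $\Pc$. Since
\begin{equation}\label{eq:moments}
 \E(t)=\frac{\alpha}{\alpha+1}\,\E(\zeta),\qquad
 \E(tt^\top)=\frac{\alpha}{\alpha+2}\,\E(\zeta\zeta^\top),
\end{equation}
the set $\Pc'$ is again a moment ambiguity set.

\section{Hidden Convexity of a DRO Constraint}\label{sec:main}

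\subsection{Interpolation of dual solutions}
Fix $\lambda\in(0,1)$ and $\beta\in[0,1)$. We first work on the real line. Two strictly concave quadratics on $\R$ form an \emph{overlapping pair} if there is a point at which both are positive.

For quadratics $p,r$ on $\R$, put
\[
 [p,r]:=p'r'-pr''-p''r .
\]
The derivative of this expression vanishes, so $[\cdot,\cdot]$ is a real-valued symmetric bilinear form. The number $[p,p]$ is the discriminant of $p$. Expanding the right-hand side verifies the classical identity
\begin{equation}\label{eq:identity}
 (r'p-rp')^2=[p,p]\,r^2-2[p,r]\,pr+[r,r]\,p^2 .
\end{equation}
Below, a prime on a quadratic denotes differentiation in $t$, and a dot denotes differentiation in a path parameter $\tau\in[0,1]$.

\begin{lemma}\label{lem:path}
Let $(q_0,q_1)$ be an overlapping pair. There are $\Theta\in[0,\pi)$ and solutions $A,B$ of $\ddot y=-\Theta^2y$ with $A>0$ on $[0,1)$, $B>0$ on $(0,1]$ and $A(1)=B(0)=0$, such that $p=p_\tau:=A(\tau)q_0+B(\tau)q_1$ satisfies
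\begin{equation}\label{eq:path}
 (\dot p'p-\dot pp')^2\ge[p,p]\,(\dot p^2+\Theta^2p^2)\qquad\text{wherever }p>0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\{q_j>0\}=(m_j-r_j,m_j+r_j)$. Then $q_j$ is a positive multiple of $e_j:=(r_j^2-(t-m_j)^2)/(2r_j)$. A direct calculation gives
\[
 [e_j,e_j]=1,\qquad \kappa:=[e_0,e_1]=\frac{r_0^2+r_1^2-(m_0-m_1)^2}{2r_0r_1}.
\]
The two intervals intersect, so $|m_0-m_1|<r_0+r_1$ and $\kappa>-1$.

Suppose first that $\kappa<1$. Write $\kappa=\cos\Theta$ with $\Theta\in(0,\pi)$ and set
\[
 p_\tau:=\frac{\sin((1-\tau)\Theta)\,e_0+\sin(\tau\Theta)\,e_1}{\sin\Theta}.
\]
The form $[\cdot,\cdot]$ is positive definite on the span of $e_0,e_1$, and $p_\tau$ runs along its unit circle with speed $\Theta$. Thus $[p,p]=1$, $[p,\dot p]=0$ and $[\dot p,\dot p]=\Theta^2$. By \eqref{eq:identity}, equality holds in \eqref{eq:path}.

Now suppose that $\kappa\ge1$. The claim is symmetric in $q_0,q_1$, so we may assume $r_1\le r_0$. Choose $\vartheta\ge1$ with $\vartheta+1/\vartheta=2\kappa$, and put $D:=\vartheta e_1-e_0$. Then
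\[
 [D,D]=0,\qquad [e_0,D]=\vartheta\kappa-1\ge0,\qquad D''=\frac1{r_0}-\frac{\vartheta}{r_1}\le0 .
\]
If $D''<0$, then $D\le0$ on $\R$, because its discriminant vanishes. If $D''=0$, then $\vartheta=\kappa=1$ and $r_0=r_1$, so $m_0=m_1$ and $D=0$. Set $\Theta:=0$ and $p_\tau:=e_0+\tau D=(1-\tau)e_0+\tau\vartheta e_1$. Then $\dot p=D\le0$ and $[p,D]=[e_0,D]\ge0$. At points with $p>0$, identity \eqref{eq:identity} gives
\[
 (D'p-Dp')^2=[p,p]D^2-2[p,D]\,pD\ge[p,p]D^2 . \qedhere
\]
\end{proof}

We also need a standard comparison principle. For $\theta\in(0,\pi)$ let $S_\theta(\tau):=\sin(\theta\tau)/\sin\theta$, and let $S_0(\tau):=\tau$.

\begin{lemma}\label{lem:compare}
Let $\theta\in[0,\pi)$ and let $u$ be continuous on $[0,1]$. Suppose that near every $\tau_0\in(0,1)$ there is a $C^2$ function $\chi\le u$ with $\chi(\tau_0)=u(\tau_0)$ and $\ddot\chi(\tau_0)+\theta^2\chi(\tau_0)\ge0$. Then
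\[
 u(\tau)\le S_\theta(1-\tau)\,u(0)+S_\theta(\tau)\,u(1)\qquad\text{for all }\tau\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $y$ be the right-hand side, so that $\ddot y+\theta^2y=0$. Choose $\theta_1\in(\theta,\pi)$ and put $z(\tau):=\cos(\theta_1(\tau-\frac12))>0$. If the claim fails, then $(u-y)/z$ attains a positive maximum $\varepsilon$ at some $\tau_0\in(0,1)$. Near $\tau_0$ we have $\chi\le y+\varepsilon z$, with equality at $\tau_0$. Hence $\ddot\chi+\theta^2\chi\le\varepsilon(\theta^2-\theta_1^2)z<0$ at $\tau_0$, a contradiction.
\end{proof}

A \emph{$\beta$-weight} is a function $\omega$ on $\R$ of the form
\[
 \omega=e^{\ell}\quad\text{if }\beta=0,\qquad\qquad \omega=\ell_+^{\,1/\beta-1}\quad\text{if }\beta>0,
\]
where $\ell$ is affine. In both cases
\begin{equation}\label{eq:weight}
 (\log\omega)''=-\frac{\beta}{1-\beta}\,\bigl((\log\omega)'\bigr)^2\qquad\text{wherever }\omega>0.
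\end{equation}
For a strictly concave quadratic $q$, let $\|q\|_\omega:=\max_t q(t)_+\,\omega(t)$. The next lemma is the core of the argument. Its coefficients do not depend on the weight.

\begin{lemma}\label{lem:interp}
For every overlapping pair $(q_0,q_1)$ there are $w_0,w_1>0$ such that
\begin{align}
 w_0y_0+w_1y_1&\ge M_\beta(y_0,y_1)&&\text{for all }y_0,y_1>0,\label{eq:i}\\
 \|w_0q_0+w_1q_1\|_\omega&\le M_\beta(\|q_0\|_\omega,\|q_1\|_\omega)&&\text{for all $\beta$-weights }\omega.\label{eq:ii}
\end{align}
\end{lemma}

\begin{proof}
Take $\Theta,A,B$ and $p_\tau$ from Lemma~\ref{lem:path}.

\emph{Step 1: a differential inequality.} Fix a $\beta$-weight $\omega$ and put $W(\tau):=\|p_\tau\|_\omega$. All sets $\{p_\tau>0\}$ lie in the bounded set $\{q_0>0\}\cup\{q_1>0\}$, so $W$ is continuous. Let $\tau_0\in(0,1)$ satisfy $W(\tau_0)>0$, and let $t_0$ attain the maximum defining $W(\tau_0)$. The function
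\[
 \varphi(\tau,t):=\log p_\tau(t)+\log\omega(t)
\]
is smooth near $(\tau_0,t_0)$. We evaluate all derivatives at this point. We have $\varphi_t=0$, that is, $(\log\omega)'=-p'/p$. Using \eqref{eq:weight} and $pp''<0$, we obtain
\[
 0<-\varphi_{tt}=\frac{p'^2-(1-\beta)pp''}{(1-\beta)p^2}\le\frac{[p,p]}{(1-\beta)p^2}=:H .
\]
The equation $\ddot p=-\Theta^2p$ and inequality \eqref{eq:path} give
\[
 \varphi_{\tau\tau}=-(\varphi_\tau^2+\Theta^2),\qquad
 \varphi_{\tau t}^2=\frac{(\dot p'p-\dot pp')^2}{p^4}\ge(1-\beta)H\,(\varphi_\tau^2+\Theta^2).
\]
Put $z:=\varphi_{\tau t}/H$ and $\gamma(\tau):=\varphi(\tau,t_0+z(\tau-\tau_0))$. Then $\gamma\le\log W$ near $\tau_0$, with equality at $\tau_0$. At $\tau_0$ we have $\dot\gamma=\varphi_\tau$ and
\begin{equation}\label{eq:gamma}
 \ddot\gamma=\varphi_{\tau\tau}+2z\varphi_{\tau t}+z^2\varphi_{tt}
 \ge\varphi_{\tau\tau}+\frac{\varphi_{\tau t}^2}{H}\ge-\beta(\dot\gamma^2+\Theta^2).
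\end{equation}

\emph{Step 2: the reverse inequality.} Fix $y_0,y_1>0$ and put $Y:=Ay_0+By_1>0$. Since $\ddot Y=-\Theta^2Y$, the function $\psi:=\log Y$ satisfies
\begin{equation}\label{eq:psi}
 \ddot\psi=-(\dot\psi^2+\Theta^2)\le-\beta(\dot\psi^2+\Theta^2).
\end{equation}

\emph{Step 3: the case $\beta=0$.} Here $W>0$ on $[0,1]$, because the pair overlaps. By \eqref{eq:gamma} and Lemma~\ref{lem:compare}, applied to $\log W$ with $\theta=0$, we have $W(\lambda)\le M_0(W(0),W(1))$. By \eqref{eq:psi}, $Y(\lambda)\ge M_0(Y(0),Y(1))$. The boundary values are
\[
 W(0)=A(0)\|q_0\|_\omega,\quad W(1)=B(1)\|q_1\|_\omega,\quad Y(0)=A(0)y_0,\quad Y(1)=B(1)y_1 .
\]
Thus $w_0:=A(\lambda)/\Gamma$ and $w_1:=B(\lambda)/\Gamma$ with $\Gamma:=M_0(A(0),B(1))$ satisfy \eqref{eq:i} and \eqref{eq:ii}.

\emph{Step 4: the case $\beta>0$.} Let $\theta:=\beta\Theta<\pi$. By \eqref{eq:gamma}, the function $\chi:=e^{\beta\gamma}$ satisfies $\ddot\chi=\beta\chi(\ddot\gamma+\beta\dot\gamma^2)\ge-\theta^2\chi$ at $\tau_0$. At points where $W$ vanishes we take $\chi:=0$. So Lemma~\ref{lem:compare} applies to $W^\beta$. By \eqref{eq:psi}, it also applies to $-Y^\beta$. With $s_0(\tau):=S_\theta(1-\tau)A(0)^\beta$ and $s_1(\tau):=S_\theta(\tau)B(1)^\beta$ we obtain
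\[
 W^\beta\le s_0\|q_0\|_\omega^\beta+s_1\|q_1\|_\omega^\beta,\qquad
 Y^\beta\ge s_0y_0^\beta+s_1y_1^\beta .
\]
The ratio $s_1/s_0$ is continuous on $(0,1)$ and has the limits $0$ and $\infty$ at the end points. Hence there are $\tau\in(0,1)$ and $\Gamma>0$ with $s_0(\tau)=(1-\lambda)\Gamma^\beta$ and $s_1(\tau)=\lambda\Gamma^\beta$. They do not depend on $\omega,y_0,y_1$. Take $w_0:=A(\tau)/\Gamma$ and $w_1:=B(\tau)/\Gamma$.
\end{proof}

We now pass from lines to $\R^n$.

\begin{lemma}\label{lem:lines}
Let $f_0,f_1,f\colon\R^n\to[0,\infty)$ be Borel, with $\val(f_0),\val(f_1)>0$ and $f\ge M_\beta(f_0,f_1)$ pointwise. Suppose that for every line $L\subseteq\R^n$ and every overlapping pair $(q_0,q_1)$ on $L$ with $q_j\le f_j$ on $L$, the coefficients from Lemma~\ref{lem:interp} satisfy $w_0q_0+w_1q_1\le f$ on $L$. Then
\[
 \val(f)\ge M_\beta(\val(f_0),\val(f_1)).
\]
\end{lemma}

\begin{proof}
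Fix $\P\in\Pc$, with mean $\mu$ and covariance matrix $\Sigma$. We show that $\E_\P(f)$ is at least the right-hand side. If $\P$ is a Dirac measure, this follows from the pointwise inequality. Otherwise we replace $\R^n$ by $\mu+\operatorname{range}\Sigma$, so that $\Sigma\succ0$.

Let $\varepsilon\in(0,1)$. We have $\Pc(\mu,\Sigma)\subseteq\Pc$. Applying Lemma~\ref{lem:dual} and subtracting a small multiple of $\|t\|^2$, we obtain strictly concave quadratics $q_j\le f_j$ with
\[
 \E_\P(q_j)\ge(1-\varepsilon)\val(f_j)>0 .
\]
For $\sigma\in[0,1]$ let $q^\sigma:=(1-\sigma)q_0+\sigma q_1$ and
\[
 \nu(\sigma):=\inf\{(1-\sigma)y_0+\sigma y_1 : y_0,y_1>0,\ M_\beta(y_0,y_1)=1\}\in[0,1].
\]
As an infimum of affine functions, $\nu$ is concave and upper semicontinuous. Since $f\ge0$, each set
\[
 J_t:=\{\sigma\in[0,1]: q^\sigma(t)\le\nu(\sigma)f(t)\},\qquad t\in\R^n,
\]
is compact and convex.

We claim that $J_t\cap J_{t'}\neq\emptyset$ for all $t,t'$. Let $L$ be a line through $t$ and $t'$. If $q_0,q_1$ overlap on $L$, take $\sigma:=w_1/(w_0+w_1)$. By \eqref{eq:i} we have $\nu(\sigma)\ge1/(w_0+w_1)$, and so $q^\sigma\le f/(w_0+w_1)\le\nu(\sigma)f$ on $L$. If they do not overlap, the convex set
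\[
 \{(y_0,y_1): y_0\le q_0(s)\text{ and }y_1\le q_1(s)\text{ for some }s\in L\}
\]
misses the open positive quadrant. Separating the two sets gives $\sigma\in[0,1]$ with $q^\sigma\le0$ on $L$. This proves the claim.

By Helly's theorem for compact intervals, some $\sigma$ lies in every $J_t$. Thus $q^\sigma\le\nu(\sigma)f$ everywhere. Since $\E_\P(q^\sigma)>0$, we have $\nu(\sigma)>0$. The homogeneity of $M_\beta$ now gives
\[
 \E_\P(f)\ge\frac{\E_\P(q^\sigma)}{\nu(\sigma)}\ge M_\beta\bigl(\E_\P(q_0),\E_\P(q_1)\bigr)\ge(1-\varepsilon)M_\beta(\val(f_0),\val(f_1)).
\]
Let $\varepsilon\to0$.
\end{proof}

\subsection{Concavity of the adversarial value}

\begin{theorem}[Distributionally robust Pr\'ekopa--Leindler inequality]\label{thm:PL}
Let $\Pc$ be a moment ambiguity set on $\R^n$ and let $\lambda\in(0,1)$. Suppose that the Borel functions $f_0,f_1,f\colon\R^n\to[0,\infty)$ satisfy
\[
 f((1-\lambda)t_0+\lambda t_1)\ge f_0(t_0)^{1-\lambda}f_1(t_1)^\lambda\qquad\text{for all }t_0,t_1\in\R^n .
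\]
Then
\[
 \inf_{\P\in\Pc}\E_\P(f)\ \ge\ \Bigl(\inf_{\P\in\Pc}\E_\P(f_0)\Bigr)^{1-\lambda}\Bigl(\inf_{\P\in\Pc}\E_\P(f_1)\Bigr)^{\lambda}.
\]
In particular, if $v$ is log-concave on $C\times\R^n$, then $\Phi$ is log-concave on $C$.
\end{theorem}

\begin{proof}
All three infima are finite, because $\Pc$ contains a Dirac measure. We may assume that $\val(f_0),\val(f_1)>0$. We verify the hypotheses of Lemma~\ref{lem:lines} for $\beta=0$. The pointwise inequality is the case $t_0=t_1$.

Identify a given line with $\R$. Let $q_j\le f_j$ be an overlapping pair on it, and put $q:=w_0q_0+w_1q_1$. The sets $I_j:=\{q_j>0\}$ and $I:=(1-\lambda)I_0+\lambda I_1$ are bounded open intervals. For $s\in I$ define
\[
 F(s):=\sup\{q_0(t_0)^{1-\lambda}q_1(t_1)^\lambda : t_j\in I_j,\ (1-\lambda)t_0+\lambda t_1=s\}.
\]
Then $F$ is positive and bounded, and $F\le f$ on $I$. Moreover, $\log F$ is concave, because each $\log q_j$ is concave on $I_j$. For $\omega(s)=e^{\eta s}$ we have $\sup_I F\omega=M_0(\|q_0\|_\omega,\|q_1\|_\omega)$. Hence \eqref{eq:ii} yields
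\[
 q(t)\le\sup_{s\in I}F(s)\,e^{\eta(s-t)}\qquad\text{for all }t,\eta\in\R .
\]
If $t\in I$, choose $-\eta$ to be a supergradient of $\log F$ at $t$. This gives $q(t)\le F(t)\le f(t)$. If $t$ lies outside the closure of $I$, letting $\eta\to\infty$ or $\eta\to-\infty$ gives $q(t)\le0$. By continuity, $q\le0$ also at the end points of $I$. Thus $q\le f$ on the line, and Lemma~\ref{lem:lines} applies.

For the last assertion take $f_j:=v(x_j,\cdot)$ and $f:=v((1-\lambda)x_0+\lambda x_1,\cdot)$.
\end{proof}

Positive values of $\beta$ give a family of results that lies between Theorem~\ref{thm:PL} and the elementary case of integrands that are concave in $x$. The integrands in this family need not be log-concave.

\begin{theorem}\label{thm:power}
Let $\Pc$ be a moment ambiguity set and let $N>1$. For $i$ in an arbitrary index set, let $g_i\colon C\to[0,\infty)$ be concave and let $h_i\colon\R^n\to[0,\infty)$ be convex. Suppose that
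\[
 v(x,t)=\inf_{i\,:\,h_i(t)>0}\ \frac{g_i(x)^N}{h_i(t)^{N-1}}
\]
is finite everywhere. Then $\Phi^{1/N}$ is concave on $C$.
\end{theorem}

\begin{proof}
The functions $v(x,\cdot)$ are upper semicontinuous and hence Borel. Let $\beta:=1/N$, let $x=(1-\lambda)x_0+\lambda x_1$, and put $f_j:=v(x_j,\cdot)$ and $f:=v(x,\cdot)$. Since $v(\cdot,t)^\beta$ is an infimum of concave functions, $f\ge M_\beta(f_0,f_1)$. In particular $f\ge(1-\lambda)^Nf_0$ and $f\ge\lambda^Nf_1$. This settles the case in which $\val(f_0)$ or $\val(f_1)$ vanishes.

Otherwise we apply Lemma~\ref{lem:lines}. Let $q_j\le f_j$ be an overlapping pair on a line $L$, and put $q:=w_0q_0+w_1q_1$. Fix $t\in L$ and $i$ with $h_i(t)>0$. Choose an affine function $\ell\le h_i$ on $L$ with $\ell(t)=h_i(t)$. The $\beta$-weight $\omega:=\ell_+^{N-1}$ satisfies $\omega\le h_i^{N-1}$, so $\|q_j\|_\omega\le g_i(x_j)^N$. By \eqref{eq:ii},
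\[
 q(t)\,h_i(t)^{N-1}\le\|q\|_\omega\le\bigl((1-\lambda)g_i(x_0)+\lambda g_i(x_1)\bigr)^N\le g_i(x)^N .
\]
Dividing by $h_i(t)^{N-1}$ and taking the infimum over $i$ gives $q(t)\le f(t)$.
\end{proof}

\begin{theorem}[Brunn--Minkowski inequality under unimodality]\label{thm:BM}
Let $\Pc$ be a moment ambiguity set and let $\alpha\ge1$. For $i$ in an arbitrary index set, let $a_i\in\R^n$ and let $g_i\colon C\to[0,\infty)$ be concave. Put
\begin{equation}\label{eq:jcc}
 \Phi_\alpha(x):=\inf_{\P\in\Pc_\alpha}\P\bigl(a_i^\top t\le g_i(x)\text{ for all }i\bigr).
\end{equation}
Then $\Phi_\alpha^{1/\alpha}$ is concave on $C$. In particular, $\pi(K):=\inf_{\P\in\Pc_\alpha}\P(K)$ satisfies
\[
 \pi\bigl((1-\lambda)K_0+\lambda K_1\bigr)^{1/\alpha}\ge(1-\lambda)\,\pi(K_0)^{1/\alpha}+\lambda\,\pi(K_1)^{1/\alpha}
\]
for all compact convex sets $K_0,K_1\subset\R^n$ that contain the mode.
\end{theorem}

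\begin{proof}
Write $t=U^{1/\alpha}\zeta$. Since $g_i\ge0$, the event in \eqref{eq:jcc} occurs if and only if $U\le(g_i(x)/a_i^\top\zeta)^\alpha$ for all $i$ with $a_i^\top\zeta>0$. Its conditional probability given $\zeta$ is therefore
\begin{equation}\label{eq:valpha}
 v(x,\zeta)=\min\Bigl\{1,\ \inf_{i\,:\,a_i^\top\zeta>0}\frac{g_i(x)^\alpha}{(a_i^\top\zeta)^\alpha}\Bigr\}.
\end{equation}
So $\Phi_\alpha(x)$ is the worst-case expectation of $v(x,\cdot)$ over the moment ambiguity set $\Pc'$. If $\alpha=1$, then $v$ is concave in $x$ and the claim follows. If $\alpha>1$, apply Theorem~\ref{thm:power} with $N=\alpha$, the convex functions $h_i(\zeta):=(a_i^\top\zeta)_+^{\alpha/(\alpha-1)}$, and one additional index with $g=h=1$.

For the last assertion, let $C=[0,1]$ and let $a_i$ run through $\R^n$. Take $g_i(x)$ to be the support function of $(1-x)K_0+xK_1$ at $a_i$. It is nonnegative and affine in $x$.
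\end{proof}

For $\alpha=n$, this is the form of the classical Brunn--Minkowski inequality, with the volume replaced by a worst-case probability.

\subsection{Consequences for the outer problem}
The convergence theorem of \cite{DLRR} for the outer problem assumes strictly feasible points of nearly optimal value. In our setting, one strictly feasible point suffices for stability, and it gives a linear rate.

\begin{coroll}\label{cor:outer}
Let $\Phi$ be as in Theorem~\ref{thm:PL} with log-concave $v$, or as in Theorem~\ref{thm:power}, or let $\Phi=\Phi_\alpha$. Then the feasible set of \eqref{eq:outer} is convex for every $b$, and every local optimum is global. Suppose in addition that $\Phi\le1$, that $b>0$, that $\Phi(x^\circ)\ge b+\delta_0$ for some $x^\circ\in C$ and $\delta_0>0$, and that $\Delta:=\sup_{x,x'\in C}c^\top(x-x')<\infty$. Then
\[
 0\le\opt(b)-\opt(b+\delta)\le\frac{\Delta}{b\,\delta_0}\,\delta\qquad\text{for }0<\delta\le\delta_0 .
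\]
\end{coroll}

\begin{proof}
In each case $\Phi$ is log-concave, so its superlevel sets are convex. Let $x$ be feasible for $b$ and put $\lambda:=\log(1+\delta/b)/\log(1+\delta_0/b)\le1$. By log-concavity, $(1-\lambda)x+\lambda x^\circ$ is feasible for $b+\delta$. Its value is at least $c^\top x-\lambda\Delta$. Finally, $\log(1+\delta_0/b)\ge\delta_0/(b+\delta_0)\ge\delta_0$, so $\lambda\le\delta/(b\delta_0)$.
\end{proof}

The following examples show how far these results can be extended. For $s\ne0$, a function $f\ge0$ is \emph{$s$-concave} if $\{f>0\}$ is convex and $f^s/s$ is concave on this set. Log-concavity is the limiting case $s=0$, and the condition becomes stronger as $s$ grows.

\begin{example}[Log-concavity is sharp]\label{ex:sharp}
Let $n=1$, $\Pc=\Pc(0,\sigma^2)$ and $C=(0,\infty)\times[0,\infty)$. The integrand
\[
 v(x,t):=(t+x_1+\sigma^2x_2)\,\one_{\{t\ge-x_1\}}
\]
is $1$-concave. Its worst-case expectation is
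\[
 \Phi(x)=x_1+\frac{\sigma^2x_2\,x_1^2}{\sigma^2+x_1^2}.
\]
The lower bound follows from $v\ge t+x_1+\sigma^2x_2\one_{\{t\ge-x_1\}}$ and Cantelli's inequality. The upper bound follows from the centered laws on $\{-d,\sigma^2/d\}$ as $d\downarrow x_1$.

As $\sigma\to\infty$, the value $\Phi(1+r,r)$ tends to $\phi(r)=1+2r+2r^2+r^3$ for $r\ge0$. For every $\beta>0$ we have $(\phi^\beta)''(0)=4\beta^2>0$. Pointwise limits of concave functions are concave, so $\Phi^\beta$ is not concave for large $\sigma$. Hence the conclusion of Theorem~\ref{thm:PL} cannot be improved to any positive power, even for $1$-concave integrands.

Now let $s<0$ and $N:=1-1/s$. Choose $\sigma$ such that $\Phi^{1/N}$ is not concave. Add a decision $y>0$ and put $\tilde v:=y^{-N}v$. The function $\tilde v^s=y^{1+|s|}/v^{|s|}$ is convex on $\{\tilde v>0\}$, so $\tilde v$ is $s$-concave. For $b=1$, its DRO constraint reads $y\le\Phi(x)^{1/N}$, which defines a non-convex set. So no $s<0$ is sufficient for convexity of \eqref{eq:dro}.
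\end{example}

\begin{example}[The exponent $1/\alpha$ is sharp]
Let $\Pc=\Pc(\mu,\Sigma)$ with $\mu_1>0$, and consider the single inequality $t_1\le x$ for $x\ge0$. By \eqref{eq:moments}, the set $\Pc'$ contains the Dirac measure at $\frac{\alpha+1}{\alpha}\mu$. Hence $\Phi_\alpha(x)=O(x^\alpha)$ as $x\to0$. By Chebyshev's inequality, $\Phi_\alpha(x)>0$ for large $x$. If $\Phi_\alpha^\beta$ is concave for some $\beta>0$, then $\Phi_\alpha(x)$ is at least a positive multiple of $x^{1/\beta}$ near $0$. This forces $\beta\le1/\alpha$.
\end{example}

\begin{example}[Envelopes]\label{ex:envelope}
Consider the distributions on $[-\frac32,\frac32]$ with mean $0$, variance at most $1$ and density at most $6$. This is an ambiguity set of the type studied in \cite{DLRR}. By Cantelli's inequality, the intervals $[-\frac32,1]$ and $[-1,\frac32]$ have worst-case probability at least $\frac12$. Their average is $[-\frac54,\frac54]$. Spread mass $0.28$ uniformly on each of $\pm[1.25,1.3]$ and mass $0.44$ uniformly on $[-0.05,0.05]$. This distribution has density at most $5.6$ and variance below $0.95$, and it gives the average interval probability $0.44$. Thus the constraint with $b=\frac12$ is not convex.
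\end{example}

\begin{example}[Fourth moments]
Add the condition $\E_\P(t^4)\le4$ to $\Pc(0,1)$. Markov's inequality and symmetric laws on $\{0,\pm y\}$ with $y\downarrow x$ show that
\[
 \inf_{\P}\P([-x,x])=1-\min\{x^{-2},4x^{-4}\}\qquad\text{for }x\ge1 .
\]
At $x=2$ the slope jumps from $\frac14$ to $\frac12$, so this function is not log-concave.
\end{example}

\section{A Polynomial-Time Algorithm for Unimodal Joint Chance Constraints}\label{sec:alg}

We now solve \eqref{eq:outer} for $\Phi=\Phi_\alpha$. All data are rational, and we assume the following.
\begin{itemize}
\item The set $C$ is a full-dimensional polytope given by linear inequalities.
\item The system in \eqref{eq:jcc} is finite, $a_i\ne0$, and each $g_i$ is affine and nonnegative on $C$.
\item The number $\alpha$ is a positive integer, and $\Pc=\Pc(\mu,\Sigma)$.
\item With $\mu':=\frac{\alpha+1}{\alpha}\mu$, the matrix $\Sigma':=\frac{\alpha+2}{\alpha}(\Sigma+\mu\mu^\top)-\mu'\mu'^\top$ is positive definite.
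\end{itemize}
By \eqref{eq:moments}, $\Pc'=\Pc(\mu',\Sigma')$. The last assumption is the strict form of $\Pc_\alpha\neq\emptyset$.

We use one result on the ellipsoid method. A \emph{weak membership oracle} for a convex body $K$ receives a rational point $y$ and a rational $\eta>0$. It correctly asserts either that $\operatorname{dist}(y,K)\le\eta$ or that the ball $B(y,\eta)$ is not contained in $K$.

\begin{lemma}[{\cite[Section 4.3]{GLS}}]\label{lem:GLS}
Let a convex body $K$ be given by a weak membership oracle and by rational $z,r,R$ with $r>0$ and $B(z,r)\subseteq K\subseteq B(z,R)$. For a rational linear objective and a rational $\eta>0$, one can compute a point of $K$ whose value is within $\eta$ of the optimum. The algorithm runs in oracle-polynomial time in the dimension and the encoding length of these data.
\end{lemma}

The algorithm in \cite{GLS} returns a point within a prescribed distance $\varepsilon$ of $K$ and compares it with the points at depth $\varepsilon$ in $K$. The form above follows by taking $\varepsilon$ small and contracting the output towards $z$ by the factor $r/(r+\varepsilon)$.

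For fixed $x$, a semidefinite formulation of the adversarial problem is given in \cite{VGK}. We need a bound on the bit complexity, which we prove directly.

\begin{lemma}\label{lem:eval}
For rational $x\in C$, the value $\Phi_\alpha(x)$ can be computed up to an error $\eta$ in time polynomial in the encoding length, $\alpha$ and $\log(1/\eta)$.
\end{lemma}

\begin{proof}
Let $\hat\zeta:=(\zeta,1)$, and let $\Omega\succ0$ be the matrix $\E(\hat\zeta\hat\zeta^\top)$ for mean $\mu'$ and covariance matrix $\Sigma'$. Write quadratics as $q_Z(\zeta)=1-\hat\zeta^\top Z\hat\zeta$ with $Z$ symmetric. With $v$ from \eqref{eq:valpha}, put
\[
 \mathcal Z:=\{Z\succeq0 : q_Z\le v(x,\cdot),\ \langle\Omega,Z\rangle\le1+2\tr\Omega\}.
\]
Since $v\le1$, every quadratic below $v(x,\cdot)$ has $Z\succeq0$. Lemma~\ref{lem:dual} and weak duality therefore give $\Phi_\alpha(x)=1-\min_{Z\in\mathcal Z}\langle\Omega,Z\rangle$.

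The set $\mathcal Z$ is closed and convex. Let $Z_0$ be the matrix with $q_{Z_0}=0$. Then $\mathcal Z$ contains $Z_0+X$ whenever $0\preceq X\preceq2I$, and hence it contains the Frobenius unit ball around $Z_0+I$. Every $Z\in\mathcal Z$ has trace at most $(1+2\tr\Omega)\tr(\Omega^{-1})$.

It remains to give a weak membership oracle. A matrix that is not positive definite is not an interior point of $\mathcal Z$. If $Z\succ0$, then $Q_i(s):=\max\{q_Z(\zeta):a_i^\top\zeta=s\}$ is a univariate quadratic with rational coefficients, which are found by linear algebra. The inequality $q_Z\le v(x,\cdot)$ is equivalent to
\[
 g_i(x)^\alpha-s^\alpha Q_i(s)\ge0\qquad\text{for all }s>0\text{ and all }i .
\]
These are sign conditions on univariate polynomials of degree $\alpha+2$. They can be decided exactly in polynomial time by real root isolation \cite[Chapter 10]{BPR}. Now apply Lemma~\ref{lem:GLS}.
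\end{proof}

\begin{theorem}\label{thm:alg}
Let $b,\delta>0$ be rational with $b+\delta\le1$. In time polynomial in $\alpha$ and in the encoding length of the data, including $b$ and $\delta$, one can either find $x\in C$ with
\[
 \Phi_\alpha(x)\ge b\qquad\text{and}\qquad c^\top x\ge\opt(b+\delta)-\delta,
\]
or conclude correctly that \eqref{eq:outer} is infeasible for $b+\delta$.
\end{theorem}

\begin{proof}
The derivative of $s^{1/\alpha}$ is at least $1/\alpha$ on $(0,1]$. So we can compute rational numbers with $b^{1/\alpha}\le r_0<r_1\le(b+\delta)^{1/\alpha}$ and $r_1-r_0\ge\delta/(2\alpha)$. Put
\[
 K:=\bigl\{(x,r): x\in C,\ -1\le r\le\min\{\Phi_\alpha(x)^{1/\alpha},r_1\}\bigr\}.
\]
This set is convex by Theorem~\ref{thm:BM}. It is closed, because $\Phi_\alpha$ is an infimum of upper semicontinuous functions. It lies between $C\times[-1,0]$ and $C\times[-1,1]$, so inner and outer balls can be found by linear programming.

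For a weak membership oracle, first test $x\in C$ and $-1\le r\le r_1$ exactly. Then compute a rational $\tilde r$ within $\eta/2$ of $\Phi_\alpha(x)^{1/\alpha}$. For this it suffices to apply Lemma~\ref{lem:eval} with accuracy $(\eta/4)^\alpha$. If $r\le\tilde r$, then $(x,r)$ is within distance $\eta$ of $K$. Otherwise $(x,r+\eta)\notin K$.

Let $\Delta$ be as in Corollary~\ref{cor:outer} and put $\Lambda:=(\Delta+\delta)/(r_1-r_0)$. By Lemma~\ref{lem:GLS}, we find $(x,r)\in K$ that maximizes $c^\top x+\Lambda r$ up to an error $\delta$. If \eqref{eq:outer} is feasible for $b+\delta$, then
\[
 c^\top x+\Lambda r\ge\opt(b+\delta)+\Lambda r_1-\delta .
\]
Since $r\le r_1$, this gives $c^\top x\ge\opt(b+\delta)-\delta$. It also gives $\Lambda(r_1-r)\le\Delta+\delta$, that is, $r\ge r_0$. We therefore report infeasibility if $r<r_0$. If $r\ge r_0$, we return $x$, which satisfies $\Phi_\alpha(x)\ge r_0^\alpha\ge b$.
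\end{proof}

The returned point is safe, since it satisfies the original constraint exactly. If a strictly feasible point exists, Corollary~\ref{cor:outer} bounds the optimality gap by $(1+\Delta/(b\delta_0))\,\delta$ for $\delta\le\delta_0$. The effort is then polynomial in the dimension and in the number of correct digits.

\section{Applications}\label{sec:app}

\subsection{Peaks with uncertain position}
The envelope in \cite{DLRR} is derived from normal densities whose position is uncertain. By Example~\ref{ex:envelope}, envelopes can destroy convexity. If the shape of the peak is modeled directly and only moments of its position are prescribed, convexity is preserved.

\begin{coroll}\label{cor:mixture}
Let $\rho$ be a log-concave density on $\R^n$, let $\Pc$ be a moment ambiguity set, and let $v$ be bounded and log-concave. Then $x\mapsto\inf_{\P\in\Pc}\E_{\P*\rho}(v(x,t))$ is log-concave.
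\end{coroll}

\begin{proof}
By Pr\'ekopa's theorem \cite{Pre}, $\tilde v(x,\zeta):=\int v(x,\zeta+e)\rho(e)\,de$ is log-concave. We have $\E_{\P*\rho}(v(x,\cdot))=\E_\P(\tilde v(x,\cdot))$, so Theorem~\ref{thm:PL} applies.
\end{proof}

Every mixture $\P*\rho$ has density at most $\sup\rho$. Like an envelope, this model therefore excludes point masses, while it allows arbitrarily many peaks.

\begin{example}[Fractionation]
For one desired species and contaminants $s\in S$, the purity constraint of \cite{DLRR} has the form
\begin{equation}\label{eq:purity}
 \inf_{\P\in\Pc^0}\P([x^-,x^+])\ \ge\ \sum_{s\in S}k_s\sup_{\P\in\Pc^s}\P([x^-,x^+]),\qquad k_s>0 .
\end{equation}
Let $\Pc^0$ be a moment ambiguity set or a set of mixtures as in Corollary~\ref{cor:mixture}. Then the left-hand side is log-concave. Let $\Pc^s$ consist of all laws with mean in $[\mu^s_-,\mu^s_+]$ and variance at most $\sigma_s^2>0$. Put $d_s(x):=x^--\mu_+^s$ for contaminants that leave the column early and $d_s(x):=\mu_-^s-x^+$ for those that leave late. Consider the polyhedron of windows with $x^-\le x^+$ and $d_s(x)\ge\sigma_s$ for all $s$.

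On this polyhedron, the $s$-th supremum equals $\sigma_s^2/(\sigma_s^2+d_s(x)^2)$ by Cantelli's inequality and its equality case. This function is log-convex where $d_s(x)\ge\sigma_s$, and sums of log-convex functions are log-convex. Hence \eqref{eq:purity} is a convex constraint on the polyhedron.
\end{example}

\subsection{Multistage safety}
Consider a system $y_{j+1}=A_jy_j+B_ju_j+t_j$ for $j=0,\dots,J-1$. The pair $(y_j,u_j)$ of state and control has to stay in a compact convex set $G_j$, and $y_J$ has to lie in a compact convex set $K$. In each stage, the adversary chooses the law of $t_j$ from a moment ambiguity set $\Pc^j$. The guaranteed probability of success is described by the recursion $V_J:=\one_K$ and
\[
 V_j(y):=\sup_{u}\ \one_{G_j}(y,u)\,\inf_{\P\in\Pc^j}\E_\P\bigl(V_{j+1}(A_jy+B_ju+t)\bigr).
\]
Yang \cite{Yang} derives recursions of this type and discusses concavity of their value functions. For a known log-concave noise distribution, log-concavity of the value functions is shown in \cite{VO}. It also holds under moment ambiguity.

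\begin{coroll}
Every $V_j$ is log-concave and upper semicontinuous. In particular, the safe sets $\{y:V_j(y)\ge b\}$ are closed and convex for every horizon and every $b$.
\end{coroll}

\begin{proof}
We use backward induction and note that $0\le V_j\le1$. If $V_{j+1}$ has both properties, then the inner infimum is log-concave in $(y,u)$ by Theorem~\ref{thm:PL}. It is upper semicontinuous by Fatou's lemma. Multiplication by $\one_{G_j}$ and maximization over $u$ preserve log-concavity. They preserve upper semicontinuity because $G_j$ is compact.
\end{proof}

Both corollaries need Theorem~\ref{thm:PL} for general functions, since $\tilde v$ and $V_j$ are not indicator functions in general.

\section{Conclusion}

Worst-case expectations under mean and covariance information satisfy the same Pr\'ekopa--Leindler inequality as integrals against a log-concave density. For these ambiguity sets, joint log-concavity of the integrand can therefore replace concavity in the decision. Unimodality leads to a sharp Brunn--Minkowski inequality and to a polynomial-time algorithm for joint chance constraints.

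Envelopes and fourth moments can produce true non-convexity, so methods such as those of \cite{DLRR,DLR} remain relevant for such models. For a general log-concave integrand, our results give convexity of the outer problem, but no efficient method for evaluating the adversarial problem. We also leave open whether the constraints in Theorem~\ref{thm:alg} have a conic representation of polynomial size.

\appendix
\section{Notation}
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
symbol & meaning & see\\
\midrule
$\Phi$, $\val$, $\opt$ & adversarial values, outer value & \eqref{eq:dro}, Section~\ref{sec:setting}\\
$\Pc(\mu,\Sigma)$ & laws with mean $\mu$ and covariance $\preceq\Sigma$ & Section~\ref{sec:setting}\\
$\Pc_\alpha$, $\Pc'$ & $\alpha$-unimodal laws, their mixing laws & Section~\ref{sec:setting}\\
$M_\beta$ & power mean with weights $1-\lambda$, $\lambda$ & Section~\ref{sec:setting}\\
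$[p,r]$ & polarized discriminant & Section~\ref{sec:main}\\
$\omega$, $\|q\|_\omega$ & $\beta$-weight, weighted maximum & Section~\ref{sec:main}\\
$\Phi_\alpha$ & worst-case probability under unimodality & \eqref{eq:jcc}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
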